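# Spanners for Log-Concave and Product Samples in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Any $n$ points in Euclidean space have a spanner of dilation $O(c)$ with roughly $n^{1+1/c^2}$ edges [HIS13]. The construction rests on locality-sensitive hashing, for which random points are a hard input. We ask whether random points are also hard for spanners.

For two broad families of distributions they are not. With probability $1-O(1/n)$, a set of $n$ independent samples from a log-concave distribution, in any dimension and under any norm, has a spanner with at most $3n$ edges whose dilation is bounded by an absolute constant. It also has a 3-hop spanner of constant dilation with $O(n\log n)$ edges. For distributions with independent coordinates, under any $\ell_p$ norm, we obtain constant dilation with $O(n\log^4 n)$ edges. Finally, we show that 2-hop spanners of constant dilation need $n^{1+\Omega(1)}$ edges for random points in a Euclidean ball of suitable dimension.

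## 1 Introduction

Let $X$ be a set of $n$ points in $(\mathbb R^d,\|\cdot\|)$, and let $G$ be a graph on $X$ in which each edge is as long as the distance between its endpoints. We call $G$ a spanner of *dilation* $c$ if $\operatorname{dist}_G(x,y)\le c\|x-y\|$ for all $x,y\in X$. It is an *$h$-hop* spanner if paths with at most $h$ edges achieve this bound. Every metric has a spanner of dilation $c$ with $n^{1+O(1/c)}$ edges [PS89], and in dimension $d$ constant dilation is possible with $2^{O(d)}n$ edges [HM06].

Har-Peled, Indyk and Sidiropoulos [HIS13] began the study of unbounded dimension. Using locality-sensitive hashing (LSH), they obtained Euclidean spanners of dilation $O(c)$ and size roughly $n^{1+1/c^2}$. They also showed that 2-hop spanners of the cube $\{0,1\}^d$ need $n^{1+\Omega(1/c^2)}$ edges. Similar upper bounds are now known for other $\ell_p$ norms [FN22, KPS25]. At constant dilation, all of these upper bounds exceed $n$ by a polynomial factor once $d=\Omega(\log n)$.

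This paper asks how many edges are needed when the points are *random*. Random instances are the source of the lower bounds for LSH, including its data-dependent form [MNP07, AR16]. They also rule out sparse spanners of any fixed dilation below 2 [AZ23]. On the other hand, Krauthgamer and Petruschka [KP26] recently used Hamming codes to give the full cube a 3-hop spanner of constant dilation with $O(n\log\log n)$ edges. That is the closest earlier result, and it concerns one highly symmetric point set. The earlier constructions for random point sets that we know of are in fixed dimension (e.g., [SE11, FP21]).

**Our results.** Let $X$ consist of $n$ independent samples from a distribution $\mu$ on $\mathbb R^d$. Each of the following holds with probability $1-O(1/n)$. All constants are absolute: they do not depend on $d$, on $\mu$, or on the norm.

- If $\mu$ is log-concave, then under any norm $X$ has a spanner of dilation $O(1)$ with at most $3n$ edges (Theorem 2.2). This covers all Gaussians and the uniform distribution on any convex body. For a mixture of $k$ log-concave distributions, $3kn$ edges suffice.
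- If $\mu$ is log-concave, then under any norm $X$ has a 3-hop spanner of dilation $O(1)$ with $O(n\log n)$ edges. It can be computed in polynomial time from the pairwise distances alone (Theorem 2.1).
- If $\mu$ has independent coordinates with arbitrary marginals, then under any $\ell_p$ norm $X$ has a 14-hop spanner of dilation $O(1)$ with $O(n\log^4 n)$ edges (Theorem 3.1).

The first and third are existence results, and their constructions use $\mu$. No Steiner points are used, and we have not optimized the constants, some of which are large.

Three hops are the fewest possible in the second result. For fixed $c\ge2$ and random points in a Euclidean ball of suitable dimension, 2-hop spanners of dilation $c$ need $n^{1+\Omega(1/(c^2\log c))}$ edges (Theorem 4.1). We do not address the corresponding question for worst-case point sets, raised in [KP26].

**Our techniques.** Call a ball *heavy* if its measure is at least $1/n$. Only $O(n)$ pairs of samples are closer than the radius at which balls around them become heavy, and we join these pairs directly. The other pairs are routed through nets, as in low dimension [GGN06, HM06].

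A net point may have exponentially many neighbors, so we count edges without bounding degrees. For a log-concave measure, the centers of heavy balls of a given radius form a convex set. We use this to center a heavy ball on each edge between net points, so that different edges receive disjoint balls. There is room for only $n$ such balls. The contraction that places the centers is the one used to show that the local entropy of a convex set is monotone in the scale (see [Ney23]).

Product measures have no such convexity. For them we start from an idea in the hypercube spanner of Peleg and Ullman [PU89]: round one part of the coordinates to a sparse set, and spend the saving on edges in the other part. To make this work without symmetry, we choose the parts separately for each point, at a place where the growth of the measure around that point is balanced.

## 2 Linear-size spanners for log-concave distributions

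The plan is to separate the pairs that are unusually close from the rest, and to serve the rest with edges that can be charged to disjoint heavy balls.

We write $B(x,r)$ for the closed ball, and $\log$ for the logarithm to base 2. A set is *$s$-separated* if its pairwise distances exceed $s$. An *$s$-net* of a set is a maximal $s$-separated subset. Let $P(K,s)$ be the largest size of an $s$-separated subset of $K$. Repeated samples are treated as one point.

**Definition 2.1 (Local radius).** *Fix a probability measure $\mu$ on $\mathbb R^d$ and $\tau\in(0,1/2]$. Let*
$$m(x,r)=\mu(B(x,r)),\qquad \rho(x)=\min\{r\ge0: m(x,r)\ge\tau\},\qquad H_r=\{x:\rho(x)\le r\}.$$

The function $\rho$ is 1-Lipschitz, and the open ball of radius $\rho(x)$ around $x$ has measure at most $\tau$. Balls of radius $r$ around $2r$-separated points are disjoint, so
$$P(H_r,2r)\le 1/\tau. \tag{2.1}$$
Call a pair $x,y$ *short* if $\|x-y\|<\min\{\rho(x),\rho(y)\}$. By the Lipschitz property, every pair that is not short satisfies
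$$\max\{\rho(x),\rho(y)\}\le 2\|x-y\|. \tag{2.2}$$

**Lemma 2.1.** *Let $x_1,\dots,x_n$ be independent samples from $\nu$, and let $\sigma\ge1/n$. Let $f$ be a measurable function such that, for every $x$, the open ball of radius $f(x)$ around $x$ has $\nu$-measure at most $\sigma$. With probability at least $1-6/n$, at most $n^2\sigma$ pairs $i<j$ satisfy $\|x_i-x_j\|<\min\{f(x_i),f(x_j)\}$.*

*Proof.* Let $S$ count these pairs, so that $\mathbb ES\le n^2\sigma/2$. Disjoint pairs are independent. Two pairs sharing one index are both counted with probability at most $\sigma^2$, as one sees by conditioning on the shared sample. Hence $\operatorname{Var}S\le n^2\sigma/2+n^3\sigma^2$. Chebyshev's inequality gives $\Pr[S>n^2\sigma]\le 2/(n^2\sigma)+4/n\le 6/n$. ∎

**Definition 2.2 (Log-concavity).** *A probability measure $\mu$ is log-concave if $\mu((1-t)A+tA')\ge\mu(A)^{1-t}\mu(A')^t$ for all compact $A,A'$ and all $t\in(0,1)$.*

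In any norm, $(1-t)B(x,r)+tB(y,r)=B((1-t)x+ty,r)$. Therefore **$H_r$ is convex whenever $\mu$ is log-concave.** The next lemma turns convexity into a bound on the number of edges.

**Lemma 2.2.** *Let $K$ be convex, let $N\subseteq K$ be nonempty and $R$-separated, and let $L\ge1$. The number of unordered pairs of distinct points of $N$ at distance at most $LR$ is at most*
$$\tfrac12\Big(P\big(K,\tfrac{R}{2L+1}\big)-1\Big).$$

*Proof.* Let $t=1/(2L+1)$. To each ordered pair $(u,v)\in N^2$ with $\|u-v\|\le LR$, allowing $u=v$, assign the point
$$z(u,v)=u+t(v-u)\in K.$$
Consider two different pairs $(u,v)$ and $(u',v')$. If $u=u'$, the assigned points are at distance $t\|v-v'\|>tR$. If $u\ne u'$, they are at distance more than $R-2tLR=tR$. So there are at most $P(K,tR)$ ordered pairs, and at least one of them has $u=v$. ∎

### 2.1 3-Hop spanners

Our first construction handles each scale separately. The following standard estimates bound the number of scales.

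**Lemma 2.3 ([Bor74, Lat99]).** *Let $Z$ be a symmetric log-concave random vector that is not almost surely zero, and choose $M$ with $\Pr[\|Z\|\le M]=2/3$. Then $\Pr[\|Z\|>tM]\le2^{-t/2}$ for $t\ge1$, and $\Pr[\|Z\|\le tM]\le Ct$ for $0<t\le1$, where $C$ is an absolute constant.*

**Theorem 2.1.** *Let $X$ consist of $n$ independent samples from a log-concave distribution on $\mathbb R^d$, with any norm. Given only the pairwise distances, one can construct in polynomial time a 3-hop spanner for $X$ of dilation at most $89$. With probability $1-O(1/n)$ it has $O(n\log n)$ edges.*

*Proof.* We may assume that the distribution is not a point mass, and that $n>k:=\lceil2\log n\rceil$. Join each point $x$ to its $k$ nearest neighbors, and let $\delta(x)$ be the distance to the farthest of them. Then consider each power of two $r$ between the minimum distance of $X$ and twice its diameter.

1. Take an $11r$-net $N_r$ of $X_r=\{x\in X:\delta(x)\le r\}$.
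2. Join each point of $X_r$ to a nearest point of $N_r$.
3. Join all pairs in $N_r$ at distance at most $23r$.

Let $x,y\in X$ be at distance $D$. If $D<\max\{\delta(x),\delta(y)\}$, they are adjacent. Otherwise both lie in $X_r$ for the scale $r\in[D,2D)$. Their net points are within $D+22r\le23r$ of each other. This gives a path of at most three edges and length at most $D+44r\le89D$.

To count the edges, set $\tau=1/n$. For a given sample $x$, the event $\delta(x)<\rho(x)$ requires $k$ other samples to fall in a set of measure at most $1/n$. This has probability at most $1/k!\le2/n^2$. So with probability at least $1-2/n$ we have $N_r\subseteq H_r$ for all $r$.

Apply Lemma 2.2 with $K=H_r$, $R=11r$ and $L=23/11$. Since $R/(2L+1)=121r/57>2r$, inequality (2.1) shows that step 3 adds at most $n/2$ edges. Each scale therefore contributes $O(n)$ edges.

The difference of two samples is symmetric and log-concave. By Lemma 2.3 and a union bound, with probability $1-O(1/n)$ all distances lie in $[M/n^3,Mn]$. In that case there are $O(\log n)$ scales. ∎

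### 2.2 Removing the logarithmic factor

To reach linear size we allow more hops. We link the nets into a tree, and show that the bounds of Lemma 2.2 sum to $1/\tau$ over all scales together.

**Definition 2.3 (Net tree).** *Let $X$ be finite and $A\ge2$. For $i\in\mathbb Z$, let $r_i=4^i$ and $X_i=X\cap H_{r_i}$. If $Ar_i$ is below the minimum distance of $X$, let $N_i=X_i$. For larger $i$, let $N_i$ be an $Ar_i$-net of $N_{i-1}\cup(X_i\setminus X_{i-1})$. Each point of this union that is not in $N_i$ is said to leave at level $i$, and is joined to a nearest point of $N_i$.*

All points but one leave, each exactly once, so these edges form a tree on $X$. Following them, each $x\in X_i$ reaches a point $\pi_i(x)\in N_i$ by a path of length at most
$$\sum_{j\le i}Ar_j=\tfrac43Ar_i. \tag{2.3}$$

**Lemma 2.4.** *Let $\mu$ be log-concave, and let $Q_i=\max\{P(H_{r_i},16r_i)-1,\,0\}$. Then $\sum_{i\in\mathbb Z}Q_i\le2/\tau$.*

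*Proof.* First, if $K$ is convex and $P(K,3s)\ge2$, then $P(K,s)\ge2P(K,3s)$. Indeed, take a finite subset of $K$ with at least two points and minimum distance $s'>3s$. For each of its points $u$, add the point at distance $s'/3$ from $u$ on the segment toward some other point of the subset. All distances in the doubled set are at least $s'/3>s$. It follows that
$$P(H_{r_{i-1}},48r_{i-1})\le1+Q_{i-1}/2. \tag{2.4}$$

Fix any integer $i_0$, and let $W_{i_0-1}=\emptyset$. For $i\ge i_0$, extend $W_{i-1}$ to a maximal set $W_i\subseteq H_{r_i}$ for which the balls $B(w,\rho(w))$, $w\in W_i$, are disjoint. Then $|W_i|\le1/\tau$. By maximality, every point of $H_{r_i}$ is within $2r_i$ of $W_i$.

Move each point of a $16r_i$-separated subset of $H_{r_i}$ to a nearest point of $W_i$. The result is a $12r_i$-separated set of the same size. Since $12r_i=48r_{i-1}$, inequality (2.4) bounds the number of its points in $W_{i-1}$. Thus
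$$Q_{i_0}\le|W_{i_0}|,\qquad Q_i\le|W_i\setminus W_{i-1}|+Q_{i-1}/2\quad(i>i_0).$$
Summing gives $\sum_{i\ge i_0}Q_i\le2/\tau$, and $i_0$ was arbitrary. ∎

The next statement is deterministic. The set $X$ in it need not be a sample.

**Lemma 2.5.** *Let $\mu$ be log-concave and $\varepsilon\in(0,1]$. On every finite set $X$ there is a graph $G$ with at most $|X|+1/\tau$ edges such that, for all $x,y\in X$,*
$$\operatorname{dist}_G(x,y)\le(1+\varepsilon)\|x-y\|+O(1/\varepsilon)\cdot\max\{\rho(x),\rho(y)\}.$$

*Proof.* Let $L=3+22/\varepsilon$, $A=16(2L+1)$ and $R_i=Ar_i$. Take the net tree, and for each $i$ join all pairs in $N_i$ at distance at most $LR_i$. Since $R_i/(2L+1)=16r_i$, Lemmas 2.2 and 2.4 show that this adds at most $\sum_iQ_i/2\le1/\tau$ edges to the tree.

Let $D=\|x-y\|>0$ and $\rho^*=\max\{\rho(x),\rho(y)\}$. Take the least $i$ with $r_i\ge\rho^*$ and $(L-3)R_i\ge D$. By (2.3),
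$$\|\pi_i(x)-\pi_i(y)\|\le D+\tfrac83R_i\le LR_i,$$
so $\pi_i(x)$ and $\pi_i(y)$ are equal or adjacent. Hence $\operatorname{dist}_G(x,y)\le D+\frac{16}3R_i$. Minimality of $i$ gives $R_i\le4\max\{A\rho^*,\varepsilon D/22\}$, and so $\operatorname{dist}_G(x,y)\le(1+\varepsilon)D+22A\rho^*$. ∎

The sets $W_i$ are a form of the density nets used for spanners with slack [CDG06]. In a general metric, the complete graph on such a net gives paths of length $O(D+\rho^*)$ at a cost of about $1/\tau^2$ edges. Convexity lowers the cost to $1/\tau$, which lets us take $\tau=1/n$.

**Theorem 2.2.** *Let $X$ consist of $n$ independent samples from a log-concave distribution on $\mathbb R^d$, with any norm. With probability at least $1-6/n$, there is a spanner for $X$ with dilation $O(1)$ and at most $3n$ edges.*

*More generally, the same holds with $3kn$ edges if the distribution $\nu$ of the samples satisfies $\nu\le\mu_1+\dots+\mu_k$ for some log-concave probability measures $\mu_1,\dots,\mu_k$. The dilation does not depend on $k$.*

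*Proof.* Let $\rho_j$ be the local radius of $\mu_j$ with $\tau=1/n$, and let $f=\min_j\rho_j$. Join all pairs with $\|x-y\|<\min\{f(x),f(y)\}$. By Lemma 2.1 with $\sigma=k/n$, with probability at least $1-6/n$ there are at most $kn$ of them.

For each $j$, add the graph of Lemma 2.5 for $\mu_j$ with $\varepsilon=1$. These graphs have at most $2kn$ edges in total. A pair that was not joined directly fails to be short for some $\rho_j$. By (2.2), the $j$-th graph connects it by a path of length $O(\|x-y\|)$. ∎

## 3 Product distributions

In this section $\mu$ is a product of arbitrary distributions on $\mathbb R$, and the norm is $\ell_p$. The two lemmas assume $p<\infty$. Let $\lambda=\log(1/\tau)\ge1$.

For $T\subseteq[d]$, write $x_T\in\mathbb R^T$ for the restriction of $x$. Let $m_T(x,r)$ be the measure of $B(x_T,r)$ under the marginal of $\mu$ on $\mathbb R^T$, with $m_\emptyset=1$. A ball lies in the product of its projections, so every partition $T_1,\dots,T_k$ of $[d]$ satisfies
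$$\prod_jm_{T_j}(x,r)\ge m(x,r). \tag{3.1}$$

We first group the coordinates into a few buckets, each of which looks one-dimensional from a given point.

**Lemma 3.1.** *Let $r>0$, let $Z\subseteq H_r$ have at most $1/\tau$ points, and let $o\in Z$. There is a family of $O(\lambda)$ partitions of $[d]$, each into $b=O(\lambda^2)$ possibly empty buckets, with the following property. For every $x\in Z$ there is a partition in the family such that, for each of its buckets $T$, the point $x_T$ is within $2r$ of a point that differs from $o_T$ in at most one coordinate.*

*Proof.* Let $\xi\sim\mu$. For $x\in Z$, put $f_i(x)=\min\{|\xi_i-x_i|/r,1\}^p$. These variables are independent, and their sum is at most 1 with probability at least $\tau$. Since $e^{-t}\le1-t/2$ on $[0,1]$,
$$\tau/e\le\mathbb E\exp\Big(-\sum_if_i(x)\Big)\le\exp\Big(-\tfrac12\sum_i\mathbb Ef_i(x)\Big).$$
Fix $x$, and let $g_i=\min\{|x_i-o_i|/(2r),1\}^p$. We always have $g_i\le f_i(x)+f_i(o)$. Taking expectations gives $\sum_ig_i\le M:=4\ln(e/\tau)$.

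Assign the coordinates independently and uniformly to $b=\lceil2M^2\rceil$ buckets. Consider the sum of $g_ig_j$ over ordered pairs $i\ne j$ that share a bucket. Its expectation is at most $1/2$, so it is less than 1 with probability at least $1/2$. Suppose this happens.

Take a bucket in which the $g_i$ have sum $s$ and maximum $g$. It contributes at least $s(s-g)\ge(s-g)^2$ to the sum above, so $s-g<1$. Thus, apart from one coordinate attaining the maximum, no $g_i$ in the bucket is truncated, and the remaining coordinates satisfy $\sum|x_i-o_i|^p<(2r)^p$. This is the required property for $x$.

By a union bound, $\lfloor\lambda\rfloor+1$ independent partitions serve all $x\in Z$ with positive probability. ∎

The main lemma handles one scale. Its cost is proportional to the measure of the region it serves, which will allow us to sum over scales.

**Lemma 3.2.** *Let $r>0$, and let $Y$ be a finite set such that the balls $B(y,r)$, $y\in Y$, contain pairwise disjoint sets of measure at least $\tau$. Let $Z\subseteq Y$ and $\Omega=\bigcup_{x\in Z}B(x,50r)$. There is a graph on $Y$ with $O(\lambda^7\mu(\Omega)/\tau)$ edges in which any $x\in Z$ and $y\in Y$ with $\|x-y\|\le r$ are joined by a path of at most 10 edges and length $O(r)$.*

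*Proof.* Assume $Z\ne\emptyset$. The hypothesis implies $Y\subseteq H_r$ and $|Y|\le1/\tau$. Fix $o\in Z$ and apply Lemma 3.1.

For $T\subseteq[d]$, $s>0$ and an integer $a\ge0$, fix a $2s$-net $\mathcal N(T,s,a)$ of
$$\{w\in\mathbb R^T:m_T(w,s)\ge2^{-a}\}.$$
The balls of radius $s$ around its points are disjoint, and each has measure at least $2^{-a}$. To *round* a point to such a net is to take a nearest net point, with ties broken in a fixed way.

*A balanced split.* Fix $x\in Z$, and let $S_1,\dots,S_b$ be the buckets that Lemma 3.1 provides for $x$. Define the growth of a set of coordinates by
$$\gamma(T)=m_T(x,9r)/m_T(x,r)\ge1.$$
Let $j\ge1$ be the least index with $\gamma(S_1\cup\dots\cup S_j)\ge\gamma(S_{j+1}\cup\dots\cup S_b)$. It exists because $\gamma(\emptyset)=1$. Put
$$T_1=S_1\cup\dots\cup S_{j-1},\qquad T_2=S_j,\qquad T_3=S_{j+1}\cup\dots\cup S_b,$$
and let $U_k=[d]\setminus T_k$. By the choice of $j$,
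$$\gamma(T_1)\le\gamma(U_1)\qquad\text{and}\qquad\gamma(T_3)\le\gamma(U_3). \tag{3.2}$$

For $k\in\{1,3\}$, let
$$a_k=\lceil-\log m_{T_k}(x,r)\rceil,\qquad h_k=\lceil-\log m_{U_k}(x,9r)\rceil.$$
These four integers lie between $0$ and $\lceil\lambda\rceil$. Let $a_2=\lceil\lambda\rceil+2-a_1-a_3$. By (3.1),
$$m_{T_2}(x,r)\ge\tau\,2^{a_1+a_3-2}\ge2^{-a_2}.$$

The *type* of $x$ consists of its partition and the numbers $j,a_1,a_3,h_1,h_3$. There are $O(\lambda^7)$ types. We fix one type and connect the pairs $(x,y)$ in which $x$ has this type, using $O(\mu(\Omega)/\tau)$ edges. For now the paths may pass through arbitrary points of $\mathbb R^d$.

*The route.* Let $\mathcal N_k=\mathcal N(T_k,r,a_k)$. Let $\alpha_k$ and $\beta_k$ be the roundings of $x_{T_k}$ and $y_{T_k}$ to $\mathcal N_k$. Then
$$\|\alpha_k-x_{T_k}\|\le2r,\qquad\|\beta_k-x_{T_k}\|\le4r.$$
Our path visits, in order,
$$x,\quad(\alpha_1,\alpha_2,\alpha_3),\quad(\beta_1,\alpha_2,\alpha_3),\quad(\beta_1,\beta_2,\alpha_3),\quad(\beta_1,\beta_2,\beta_3),\quad y.$$

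Call the four inner points *grid points*. Distinct grid points $(w_1,w_2,w_3)$ have disjoint boxes $\prod_kB(w_k,r)$. Each box lies in $\Omega$ and has measure at least $2^{-a_1-a_2-a_3}\ge\tau/8$. So at most $8\mu(\Omega)/\tau$ grid points are used by all the paths together.

The first and last steps are single edges, each joining a point of $Y$ to its rounding. At most $\mu(\Omega)/\tau$ points of $Y$ occur, since their balls of radius $r$ lie in $\Omega$. The other three steps are replaced by detours.

*Crossing $T_1$ or $T_3$.* We drop the index $k\in\{1,3\}$. The step goes from $(\alpha,w)$ to $(\beta,w)$, where $w\in\mathbb R^U$ and $\|w-x_U\|\le8r$. Let $\eta$ be the rounding of $w$ to $\mathcal N(U,9r,h)$. This net has a point within $18r$ of $x_U$, so $\|\eta-w\|\le26r$ and $\|\eta-x_U\|\le34r$. We use the detour
$$(\alpha,w),\quad(\alpha,\eta),\quad(\beta,\eta),\quad(\beta,w).$$
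Its first and last edges are each determined by a grid point, so we need only count the middle edges.

Distinct pairs $(\alpha,\eta)$ give disjoint sets $B(\alpha,r)\times B(\eta,9r)$. These sets lie in $\Omega$ and have measure at least $2^{-a-h}$. Hence at most $2^{a+h}\mu(\Omega)$ pairs $(\alpha,\eta)$ occur.

Fix such a pair, and a point $x$ that produces it. Every $\beta$ used with this pair, on any path, is within $6r$ of $\alpha$. So the disjoint balls $B(\beta,r)$ all lie in $B(x_T,9r)$. By (3.2) and (3.1), their number is at most
$$2^am_T(x,9r)\le2\gamma(T)\le2\gamma(U)\le\frac{2\,m_U(x,9r)\,m_T(x,r)}{\tau}\le\frac{8\cdot2^{-a-h}}{\tau}.$$
Multiplying the two bounds gives at most $8\mu(\Omega)/\tau$ middle edges.

*Crossing $T_2$.* Write $T=T_2$. There is nothing to do if $T$ is empty. Otherwise, by Lemma 3.1, $x_T$ is within $3r$ of a point $q=o_T+\ell re_i$ with $i\in T$ and $\ell\in\mathbb Z$. Both $\alpha_2$ and $\beta_2$ are within $7r$ of $q$. If $|\ell|<20$, replace $q$ by $o_T$. We use the detour
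$$(\beta_1,\alpha_2,\alpha_3),\quad(\beta_1,q,\alpha_3),\quad(\beta_1,\beta_2,\alpha_3).$$

Each of these edges joins a grid point, with middle component $w$, to the point obtained by replacing $w$ with $q$. Given $w$, there are at most 16 possibilities for $q$. One is $o_T$. For any other we have $|w_i-o_i|\ge13r$, while every other coordinate of $w-o_T$ is at most $7r$ in absolute value. So $w$ determines $i$, and it leaves at most 15 values of $\ell$. These detours therefore use $O(\mu(\Omega)/\tau)$ edges.

*Returning to $Y$.* The path from $x$ to $y$ has at most $1+3+2+3+1=10$ edges, and all its vertices lie in $B(x,50r)$. Replace every vertex by a fixed nearest point of $Y$. This leaves $x$ and $y$ in place and does not increase the number of edges. The new path lies in $B(x,100r)$, so its length is $O(r)$. ∎

**Theorem 3.1.** *Let $X$ consist of $n$ independent samples from a distribution on $\mathbb R^d$ with independent coordinates, and let $1\le p\le\infty$. With probability at least $1-6/n$, there is a 14-hop spanner for $(X,\|\cdot\|_p)$ with dilation $O(1)$ and $O(n\log^4n)$ edges.*

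*Proof.* The $\ell_\infty$ norm is within a factor 2 of the $\ell_p$ norm for $p=\max\{1,\log d\}$, so we may assume $p<\infty$. We may also assume that $n$ is large. Set $\tau=(\log^4n)/n$ and join all short pairs. By Lemma 2.1, with probability at least $1-6/n$ there are at most $n\log^4n$ of them.

Build the net tree with $A=2$, and shortcut it in the standard way ([AS87]; see also [KP26]). That is, join a centroid to all vertices, and recurse on the components left by deleting it. This takes $O(n\log n)$ edges, and replaces every tree path by a path of at most two edges that is no longer.

Let $x,y$ be a pair at distance $D>0$ that is not short, and take the least $i$ with $r_i\ge2D$. By (2.2), both points lie in $X_i$. By (2.3), the points $\pi_i(x)$ and $\pi_i(y)$ are within $s_i:=6r_i$ of each other. It therefore suffices, for each $i$, to join any two points of $N_i$ at distance at most $s_i$ by a path of at most 10 edges and length $O(s_i)$.

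Let $R_i=51s_i$. Call $v\in N_i$ *growing* at level $i$ if $m(v,5R_i)\ge2m(v,R_i)$, and *calm* otherwise.

*Pairs of calm points.* Two calm points cannot have distance in $(2R_i,4R_i]$. If they did, their balls of radius $R_i$ would be disjoint, and the point whose ball has the smaller measure would be growing. So being within $2R_i$ is an equivalence relation on the calm points. We put a star on each class, which serves all pairs of calm points at distance at most $s_i$.

Since $2r_{i+5}\ge2R_i$, all but at most one point of each class leave the net tree at levels $i+1,\dots,i+5$. Each point leaves only once. The stars thus have at most $5n$ edges over all levels.

*Pairs with a growing point.* Apply Lemma 3.2 with $r=s_i$, with $Y=N_i$, and with $Z$ the set of growing points. Its hypothesis holds because the balls $B(y,r_i)$, $y\in N_i$, are disjoint and have measure at least $\tau$. Let $\Omega_i$ be the resulting region.

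If $z\in\Omega_i$, then $z$ is within $50s_i$ of a growing point $v$. Hence
$$m(z,s_{i+5})\ge m(v,5R_i)\ge2m(v,R_i)\ge2\max\{m(z,s_i),\tau\}.$$
The quantity $\max\{m(z,s_i),\tau\}$ is nondecreasing in $i$ and lies in $[\tau,1]$. It doubles between levels $i$ and $i+5$ whenever $z\in\Omega_i$. So $z$ belongs to at most $5\lambda$ of the regions, and $\sum_i\mu(\Omega_i)\le5\lambda$.

The graphs from Lemma 3.2 therefore have $O(\lambda^8/\tau)=O(n\log^4n)$ edges in total. ∎

## 4 Lower bound for 2-hop spanners

We show that the third hop in Theorem 2.1 is necessary. As in the bound of [HIS13] for the cube, the point is that a star cannot serve many close pairs per edge. Here this follows from a volume estimate.

All distances in this section are Euclidean. Fix $c\ge1$ and let $r=1/(32c^2)$. For two points $v,x$, define the lens
$$\Lambda(v,x)=B(x,r)\cap B(v,\|x-v\|).$$

**Lemma 4.1.** *If $\|x-v\|\le cr$, then the volume of $\Lambda(v,x)$ is at most $r^de^{-d/(8c^2)}$ times that of the unit ball.*

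*Proof.* Let $t=1/(2c^2)$ and $z=(1-t)x+tv$. Every $y\in\Lambda(v,x)$ satisfies
$$\begin{aligned}\|y-z\|^2&=(1-t)\|y-x\|^2+t\|y-v\|^2-t(1-t)\|x-v\|^2\\&\le(1-t)r^2+t^2c^2r^2=r^2\Big(1-\frac1{4c^2}\Big).\end{aligned}$$
So the lens lies in a ball of radius $re^{-1/(8c^2)}$. ∎

**Theorem 4.1.** *Fix $c\ge1$. Let $X$ consist of $n=\lceil(64c^2)^d\rceil$ independent uniform samples from the Euclidean unit ball of $\mathbb R^d$. With probability tending to 1 as $d\to\infty$, every 2-hop spanner for $X$ with dilation at most $c$ and no Steiner points has $\Omega(n^{1+\theta})$ edges, where*
$$\theta=\frac1{16c^2\ln(64c^2)}.$$

*Proof.* Let $S$ be the number of pairs of samples at distance at most $r$. A given pair is counted with probability at least $(1-r)^dr^d\ge r^de^{-d/(16c^2)}$. As in Lemma 2.1, $\operatorname{Var}S\le\mathbb ES+n^3r^{2d}$, which is $o((\mathbb ES)^2)$. Hence, with probability tending to 1,
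$$S\ge\tfrac14n^2r^de^{-d/(16c^2)}. \tag{4.1}$$

Let $M=nr^de^{-d/(8c^2)}$, and note that $M\ge(2e^{-1/8})^d$. Condition on two samples $v,x$ at distance at most $cr$. By Lemma 4.1 and the Chernoff bound, more than $2M$ other samples fall in $\Lambda(v,x)$ with probability at most $e^{-M/3}$. Since $n^2e^{-M/3}\to0$, we may assume that each such lens contains at most $2M+2\le4M$ samples.

Let $E$ be the edge set of the spanner. Each pair counted by $S$ has a path $x,v,y$ of length at most $cr$, where we take $v=y$ if the path is a single edge. Name the endpoints so that $\|y-v\|\le\|x-v\|$. Then $\{v,x\}\in E$ and $y\in\Lambda(v,x)$. Charging the pair to the ordered edge $(v,x)$ gives $S\le2|E|\cdot4M$. Together with (4.1), this yields
$$|E|\ge\tfrac1{32}\,ne^{d/(16c^2)}=\Omega(n^{1+\theta}).\qquad∎$$

## References

- [AR16] A. Andoni and I. Razenshteyn. Tight lower bounds for data-dependent locality-sensitive hashing. In *Proc. SoCG*, 2016.
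- [AS87] N. Alon and B. Schieber. Optimal preprocessing for answering on-line product queries. Technical Report 71/87, Tel Aviv University, 1987.
- [AZ23] A. Andoni and H. Zhang. Sub-quadratic $(1+\epsilon)$-approximate Euclidean spanners, with applications. In *Proc. FOCS*, pages 98–112, 2023.
- [Bor74] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 12:239–252, 1974.
- [CDG06] T.-H. H. Chan, M. Dinitz, and A. Gupta. Spanners with slack. In *Proc. ESA*, 2006.
- [FN22] A. Filtser and O. Neiman. Light spanners for high dimensional norms via stochastic decompositions. *Algorithmica*, 84(10):2987–3007, 2022.
- [FP21] A. Frieze and W. Pegden. Spanners in randomly weighted graphs: Euclidean case. arXiv:2111.09875, 2021.
- [GGN06] J. Gao, L. J. Guibas, and A. Nguyen. Deformable spanners and applications. *Comput. Geom.*, 35:2–19, 2006.
- [HIS13] S. Har-Peled, P. Indyk, and A. Sidiropoulos. Euclidean spanners in high dimensions. In *Proc. SODA*, pages 804–809, 2013.
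- [HM06] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 35(5):1148–1184, 2006.
- [KP26] R. Krauthgamer and N. Petruschka. Towards lower bounds for geometric spanners in high dimension. arXiv:2608.08706, 2026.
- [KPS25] R. Krauthgamer, N. Petruschka, and S. Sapir. The power of recursive embeddings for $\ell_p$ metrics. In *Proc. FOCS*, pages 2546–2554, 2025.
- [Lat99] R. Latała. On the equivalence between geometric and arithmetic means for log-concave measures. In *Convex Geometric Analysis*, MSRI Publications 34, pages 123–127, 1999.
- [MNP07] R. Motwani, A. Naor, and R. Panigrahy. Lower bounds on locality sensitive hashing. *SIAM J. Discrete Math.*, 21(4):930–935, 2007.
- [Ney23] M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory*, 69(2), 2023.
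- [PS89] D. Peleg and A. Schäffer. Graph spanners. *J. Graph Theory*, 13:99–116, 1989.
- [PU89] D. Peleg and J. D. Ullman. An optimal synchronizer for the hypercube. *SIAM J. Comput.*, 18(4):740–747, 1989.
- [SE11] S. Solomon and M. Elkin. Balancing degree, diameter and weight in Euclidean spanners. arXiv:1108.6022, 2011.
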